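\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{lmodern,amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1.}}

\begin{document}
\title[Converse Lyapunov theorems and memory resets]{Converse Lyapunov theorems for fractional impulsive differential systems through stability under memory resets}
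\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a fractional impulsive system has a Lyapunov function that is valid for every lower bound of the derivative and contracts at the impulses. For globally Lipschitz Caputo systems, and for positively homogeneous Lipschitz Hilfer systems of any type, such a function with power bounds exists if and only if the zero solution is generalized Mittag-Leffler stable uniformly over all schedules of impulses and memory resets. In the Hilfer case both properties refer to the weighted state. For the remaining globally Lipschitz Hilfer systems, smooth Lyapunov functions are characterized by adding one family of test steps to the schedules. Further, an autonomous locally Lipschitz Caputo system has a smooth, proper, strict Lyapunov function of the state alone if and only if it is uniformly asymptotically stable under resets. Examples show that convex functions do not suffice, and that a system can be globally stable at both integer and fractional order and yet have no such function.
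\end{abstract}
\maketitle

\section{Introduction}
An intervention in a process with memory, such as a dose of a drug or the restart of a controller, can have two effects. It can displace the state, and it can erase what the process remembers. In a fractional model the second effect is expressed by moving the lower bound of the derivative to the time of the intervention. This is called a \emph{memory reset} below. A reset changes the solution even when it leaves the state untouched.

The principal tool for the stability of nonlinear fractional models is the direct method of Li, Chen and Podlubny \cite{LCP}, whose class-$\mathcal K$ version is proved in full by Shi and Zhou \cite{SZ}. Agarwal \textit{et al.} \cite{AHO} carried the method over to Caputo systems with instantaneous and non-instantaneous impulses. Raghavan, Sukavanam and Zhai \cite{RSZ} considered the Hilfer derivative \cite{Hilfer}, which interpolates between the Riemann--Liouville and Caputo derivatives. They assume a Lyapunov inequality in which the lower bound $\tau$ is variable, and they bound the solution by a product of Mittag-Leffler functions, with one factor for each interval between impulses. In applications such inequalities are verified for quadratic or convex functions, by the results of Aguila-Camacho \textit{et al.} \cite{ADG} and of Tuan and Trinh \cite{TT}.

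These are sufficient conditions, and they leave open which systems the method can handle. For ordinary differential equations the theorems of Massera \cite{Massera} and Kurzweil \cite{Kurzweil} give the answer: all uniformly asymptotically stable ones. Converse theorems for Caputo systems were studied by Gallegos and Duarte-Mermoud \cite{GD}, starting from stability of the system with its memory intact. From a hypothesis of the same kind, a Lyapunov function of the state alone is asserted for fuzzy equations in \cite[Theorem 3.3]{En}. That argument uses a semigroup property which fractional equations lack, and Section \ref{sec:ex} shows that the corresponding assertion in $\R^n$ is false.

The present work identifies the property that the method actually detects. It is stability under \emph{all} schedules of resets. Throughout, a Lyapunov function must be valid for every lower bound and must decrease by a fixed factor at each impulse.
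\begin{enumerate}[\rm(1)]
\item For globally Lipschitz data, a Lyapunov function with power bounds exists if and only if a product estimate of the kind used in \cite{RSZ} holds uniformly over the schedules (Theorem \ref{thm:ML}). This is proved for Caputo systems, and for positively homogeneous Hilfer systems in terms of the weighted state. For other Hilfer systems, Theorem \ref{thm:general} characterizes smooth Lyapunov functions by means of additional test steps.
\item For autonomous locally Lipschitz Caputo systems, uniform asymptotic stability under resets is equivalent to the existence of a proper $C^\infty$ function $V(x)$ with ${}^C D^\mu V(x(t))\le -V(x(t))$ along all solutions (Theorem \ref{thm:KL}). This fractional form of the Massera--Kurzweil theorem also covers compact attractors and open domains.
\end{enumerate}
The set of impulses may be empty, and for an autonomous system a function $V(x)$ that works for one lower bound works for all. So (2) also decides when an ordinary Caputo system, in which no reset ever takes place, has a strict Lyapunov function of the state.

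The proofs start from the classical supremum construction and its smoothing \cite{Kurzweil,LSW}, with impulses counted as elapsed time as in the theory of hybrid systems \cite{CTG}. This gives a function that stays below its initial value along each solution. Its fractional derivative need not be negative, because that derivative compares the present value with all earlier values. The main point is that a steep convex function of it does have a negative derivative. Shortly after the lower bound, this follows from an approximate chain rule. At all later times, the memory of the initial value outweighs the rest of the history.

The paper is arranged as follows. Section 2 collects the fractional calculus that is needed. Section 3 treats solutions with changed lower bounds. Section 4 contains the stability notions and two lemmas used in both main proofs. Sections 5 and 6 prove the converse theorems, and Section 7 gives consequences and examples.

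\section{Essential notions}
Let $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu\in[\mu,1]$. The norm is Euclidean, $\R_+=[0,\infty)$, and $\nabla$ is the gradient in the state variable. The letters $c,C$ denote positive constants that may change from line to line. The fractional integral and the Hilfer derivative are
\[
{}_\tau I^\beta_t x(t)=\frac1{\Gamma(\beta)}\int_\tau^t(t-s)^{\beta-1}x(s)\,ds,\qquad
{}_\tau D_t^{\mu,\nu}={}_\tau I_t^{\lambda-\mu}\,\frac{d}{dt}\,{}_\tau I_t^{1-\lambda}.
\]
As in \cite{RSZ}, equations are understood in the mild sense (see also \cite{FKT}). Thus ${}_\tau D_t^{\mu,\nu}x=\varphi$ with $\lim_{t\to\tau}(t-\tau)^{1-\lambda}x(t)=z_0$ means $x=z_0(t-\tau)^{\lambda-1}+{}_\tau I^\mu_t\varphi$.

It is convenient to use the age $h=t-\tau$ of the memory and the \emph{weighted state} $z(h)=h^{1-\lambda}x(\tau+h)$. Write $I^\beta={}_0I^\beta_h$ and put
\[
\cJ f(h)=h^{1-\lambda}I^\mu\big[s^{\lambda-1}f(s)\big](h),\qquad
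\cJ1=\kappa h^\mu,\quad \kappa=\frac{\Gamma(\lambda)}{\Gamma(\lambda+\mu)}.
\]
For $w\in C[0,T]$, the notation $\cD w=f$ means that $f$ is bounded and continuous on $(0,T]$ and $w=w(0)+\cJ f$. This determines $f$, since $I^\mu$ is injective. In other words,
\[
\cD w=h^{1-\lambda}\,{}_0D_h^{\mu,\nu}\big[h^{\lambda-1}w\big]
\]
in the mild sense. For $\nu=1$ there is no weight and $\cD$ is the Caputo derivative.

Let $E_{\mu,\beta}(\zeta)=\sum_{k\ge0}\zeta^k/\Gamma(\mu k+\beta)$, $E_\mu=E_{\mu,1}$ and $\cE=\Gamma(\lambda)E_{\mu,\lambda}$, so that $\cE(0)=1$ and $\cE'(0)=\kappa$. For $\beta\ge\mu$ the function $E_{\mu,\beta}(-s)$ is completely monotone on $\R_+$ \cite{Schneider}. On each ray with $\mu\pi/2<|\arg\zeta|\le\pi$,
\begin{equation}\label{eq:asym}
E_{\mu,\beta}(\zeta)=-\frac{\zeta^{-1}}{\Gamma(\beta-\mu)}-\frac{\zeta^{-2}}{\Gamma(\beta-2\mu)}+O(|\zeta|^{-3}),\qquad|\zeta|\to\infty,
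\end{equation}
by \cite[Theorem 1.4]{Podlubny}, where $1/\Gamma(0)=0$. Hence $\cE(-s)$ is positive, strictly decreasing, and asymptotic to a positive multiple of $s^{-1}$ or $s^{-2}$. So for each $\gamma>0$ there are $c,C$ with
\begin{equation}\label{eq:power}
(1+s)^{-C}\le\cE(-\gamma s)\le(1+s)^{-c},\qquad s\ge0 .
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm(1)]
\item If $\cD w=\zeta w+f$ with a constant $\zeta\in\mathbb C$, then
\[
w(h)=\cE(\zeta h^\mu)w(0)+h^{1-\lambda}\int_0^h(h-s)^{\mu-1}E_{\mu,\mu}\big(\zeta(h-s)^\mu\big)s^{\lambda-1}f(s)\,ds .
\]
In particular, $\cD w\le-\gamma w$ with $\gamma\ge0$ implies $w(h)\le\cE(-\gamma h^\mu)w(0)$.
\item If $w$ is continuous and $0\le w\le A+L\cJ w$ with constants $A,L\ge0$, then $w(h)\le A\cE(Lh^\mu)$.
\item For bounded measurable $f$ and $0\le s\le h$,
\[
\|\cJ f(h)-\cJ f(s)\|\le C(h-s)^\mu\sup_{(0,h]}\|f\| .
\]
Here $C$ depends only on $\mu$ and $\lambda$, and $C=2/\Gamma(1+\mu)$ will do if $\lambda=1$.
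\end{enumerate}
\end{lemma}
\begin{proof}
One has $\cJ^kf=h^{1-\lambda}I^{k\mu}[s^{\lambda-1}f]$ and $\cJ^k1=\Gamma(\lambda)h^{k\mu}/\Gamma(\lambda+k\mu)$. Iteration gives (1) and (2).

For (3), scale to $h=1$ and $\|f\|\le1$. The function $G=I^\mu[r^{\lambda-1}f]$ satisfies
\[
\|G(1)-G(s)\|\le\kappa(s^{\lambda+\mu-1}-1)+\frac2{\Gamma(\mu)}\int_s^1(1-r)^{\mu-1}r^{\lambda-1}dr .
\]
This settles the case $\lambda=1$. Since $\cJ f(s)=s^{1-\lambda}G(s)$, it also settles $s\ge1/2$ for every $\lambda$. For $s<1/2$ use $\|\cJ f\|\le\kappa$.
\end{proof}

\section{Mild solutions with changed lower bounds}
Consider the system
\begin{equation}\label{eq:sys}
{}_{t_i}D_t^{\mu,\nu}x(t)=g(t,x(t)),\quad t\in(t_i,p_i],\qquad
\lim_{t\to t_i}(t-t_i)^{1-\lambda}x(t)=z_i .
\end{equation}
At time $p_i$ the weighted state is $z_i^-=(p_i-t_i)^{1-\lambda}x(p_i-0)$. A \emph{pure reset} restarts the equation with $t_{i+1}=p_i$ and $z_{i+1}=z_i^-$. For $\nu=1$ it erases the memory and keeps the state.

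In addition a family $\Psi$ of \emph{impulses} $(d,\psi)$ is given, possibly empty, where $d\ge0$ and $\psi:\R_+\times\R^n\to\R^n$. An impulse restarts the equation with $t_{i+1}=p_i+d$ and $z_{i+1}=\psi(p_i,z_i^-)$. It is instantaneous if $d=0$ and non-instantaneous if $d>0$. Only the state at the end of an impulse is considered.

A map $\psi$ on $\R_+\times\R^n$ is called \emph{$L$-regular} if $\psi(t,0)=0$ and
\[
\|\psi(t,x)-\psi(s,y)\|\le L\big(\|x-y\|+|t-s|\,\|x\|\big).
\]
For a map that is independent of $t$ and vanishes at $0$, this is the global Lipschitz condition.

\begin{condition}\label{c1}
There is $L>0$ such that $g$ and all maps $\psi$ occurring in $\Psi$ are $L$-regular.
\end{condition}

With lower bound $\tau$ and datum $z_0$, the weighted state solves
\begin{equation}\label{eq:z}
\cD z(h)=g_h(\tau+h,z(h)),\quad z(0)=z_0,\qquad g_h(t,z):=h^{1-\lambda}g(t,h^{\lambda-1}z).
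\end{equation}
Each $g_h$ is $L$-regular. By the formula for $\cJ^k1$, Picard iteration gives a unique solution $z(h)=S_h(\tau,z_0)$ for all $h\ge0$. Note that $g_h=g$ if $\nu=1$, and also if $g$ is \emph{positively homogeneous}, that is, $g(t,rx)=rg(t,x)$ for $r>0$.

\begin{definition}
A \emph{step} is one of the following maps of $\R_+\times\R^n$ into itself:
\begin{enumerate}[\rm(1)]
\item an \emph{arc} $(\tau,z)\mapsto(\tau+h,S_h(\tau,z))$ of length $h>0$, with \emph{weight} $\log(1+h^\mu)$;
\item an impulse $(\tau,z)\mapsto(\tau+d,\psi(\tau,z))$, $(d,\psi)\in\Psi$, with weight $1$.
\end{enumerate}
A \emph{schedule} $\pi$ is a finite, possibly empty, sequence of steps in any order. The sum of their weights is $\ell(\pi)$, and the weighted state reached from $(\tau,z)$ is $\pi(\tau,z)$.
\end{definition}
Two consecutive arcs are separated by a pure reset. An initial part of an arc is again an arc, so an estimate for all schedules also holds at all times inside the arcs.

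\begin{lemma}\label{lem:reg}
Let Condition \ref{c1} hold and let $T>0$. There is $C_T$ such that:
\begin{enumerate}[\rm(1)]
\item if $\pi$ is a single step of weight $\ell\le T$, then $\pi(\tau,z)-z$ is $C_T\ell$-regular;
\item every schedule of weight at most $T$ is $C_T$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
For impulses (1) is clear. Let $z,\tilde z$ be the solutions of \eqref{eq:z} starting from $(t,x)$ and $(s,y)$, and put $e=\|z-\tilde z\|+|t-s|\,\|z\|$. Then $e\le e(0)+2L\cJ e$. By Lemma \ref{lem:basic}(2),
\[
\|(z(h)-x)-(\tilde z(h)-y)\|\le L\cJ e(h)\le\big(\cE(2Lh^\mu)-1\big)e(0),
\]
which proves (1). By (1), any step of weight $\ell\le T$ multiplies the quantity $e$ by at most $1+2C_T\ell$. This gives (2) with a larger constant.
\end{proof}

\section{Stability Analysis}
\subsection{Stability under resets and Lyapunov functions}
\begin{definition}\label{def:ML}
The zero solution of \eqref{eq:sys} is \emph{generalized Mittag-Leffler stable under resets} if there are $M,a,\gamma>0$ and $q\in(0,1)$ such that
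\begin{equation}\label{eq:ML}
\|\pi(\tau,z)\|\le M\|z\|\Big[q^N\prod_{l=1}^k\Gamma(\lambda)E_{\mu,\lambda}(-\gamma h_l^\mu)\Big]^{1/a}
\end{equation}
for all $(\tau,z)$ and every schedule with $N$ impulses and with arcs of lengths $h_1,\dots,h_k$.
\end{definition}
This is the product estimate of \cite{RSZ}, written for the weighted state, made uniform in the schedule, and given a factor for each impulse. By \eqref{eq:power}, it is equivalent to the existence of $M\ge1$ and $\sigma>0$ with
\begin{equation}\label{eq:exp}
\|\pi(\tau,z)\|\le Me^{-4\sigma\ell(\pi)}\|z\|\qquad\text{for all }\pi,\tau,z .
\end{equation}

\begin{definition}\label{def:V}
A \emph{Lyapunov function of degree} $a>0$ is a continuous function $V$ on $\R_+\times\R^n$ such that, for some $\alpha_1,\alpha_2,\alpha_3>0$ and $q\in(0,1)$:
\begin{enumerate}
\item[(V1)] $\alpha_1\|z\|^a\le V(t,z)\le\alpha_2\|z\|^a$;
\item[(V2)] for every $\tau\ge0$ and every solution of \eqref{eq:z}, the function $v(h)=V(\tau+h,z(h))$ satisfies $\cD v(h)\le-\alpha_3\|z(h)\|^a$ for all $h>0$;
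\item[(V3)] $V(t+d,\psi(t,z))\le qV(t,z)$ for all $(d,\psi)\in\Psi$.
\end{enumerate}
It is called \emph{smooth} if $a>2$, $V\in C^2$, $V$ is $C^\infty$ for $z\ne0$, and $\|\partial_t^j\nabla^kV\|\le C\|z\|^{a-k}$ for $j+k\le2$.
\end{definition}

\begin{remark}
If $\nu=1$, or if $V$ is positively homogeneous of degree one, (V2) is the usual inequality ${}_\tau D_t^{\mu,\nu}V(t,x(t))\le-\alpha_3\|x(t)\|^a$. For $\nu<1$ and $a\ne1$ a weight is needed. Without it, the initial value of ${}_\tau I_t^{1-\lambda}V(t,x(t))$ along a nonzero solution is $\infty$ for $a>1$ and $0$ for $a<1$. Stability notions adapted to this singularity were used by Bohner and Hristova \cite{BH} for $\nu=0$. The bounds in \cite{RSZ} allow two exponents in (V1), but on all of $\R^n$ these must coincide.
\end{remark}

\subsection{The derivative of a composite function}
Define a positive measure on $[0,1)$ by
\[
m(d\theta)=\frac{\Gamma(\lambda)}{\Gamma(\lambda-\mu)}\,\delta_0(d\theta)+\frac{\mu}{\Gamma(1-\mu)}\,\theta^{\lambda-1}(1-\theta)^{-1-\mu}d\theta .
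\]
For the Caputo derivative and a convex function of the state, the next identity is formula (8) of \cite{TT}.

\begin{lemma}\label{lem:chain}
Let $\cD z=f$ on $[0,T]$. Let $W(s,z)$ be $C^1$, with $\nabla W$ locally Lipschitz in $z$, uniformly in $s$. Put $w(h)=W(h,z(h))$ and
\[
R(s,h)=w(s)-w(h)-\nabla W(h,z(h))\cdot(z(s)-z(h)).
\]
Then $\cD w$ exists and
\begin{equation}\label{eq:chain}
\cD w(h)=\nabla W(h,z(h))\cdot f(h)-h^{-\mu}\int R(\theta h,h)\,m(d\theta).
\end{equation}
Suppose that on a ball containing $z([0,h])$ the gradient $\nabla W$ has Lipschitz constant $A$ and $|\partial_sW|\le B$. Then
\begin{equation}\label{eq:rem}
h^{-\mu}\int|R(\theta h,h)|\,m(d\theta)\le C\Big(Ah^\mu\sup_{(0,h]}\|f\|^2+Bh^{1-\mu}\Big),
\end{equation}
where $C$ depends only on $\mu$ and $\lambda$.
\end{lemma}
\begin{proof}
One has $|R(s,h)|\le A\|z(h)-z(s)\|^2+B(h-s)$. The functions $(1-\theta)^{2\mu}$ and $1-\theta$ are $m$-integrable, so Lemma \ref{lem:basic}(3) gives \eqref{eq:rem}. By dominated convergence, the right side of \eqref{eq:chain} is bounded and continuous on $(0,T]$.

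For $y\in L^1(0,T)\cap C^1(0,T]$, Marchaud's formula \cite[\S13.1]{SKM} reads
\[
\frac{d}{dh}I^{1-\mu}y(h)=\frac{y(h)}{\Gamma(1-\mu)h^\mu}+\frac{\mu}{\Gamma(1-\mu)}\int_0^h\frac{y(h)-y(s)}{(h-s)^{1+\mu}}\,ds .
\]
It follows by splitting $I^{1-\mu}y$ at a point of $(0,h)$ and integrating the second part by parts. For $y=h^{\lambda-1}$ both sides equal $\Gamma(\lambda)h^{\lambda-\mu-1}/\Gamma(\lambda-\mu)$.

Now let $u\in C[0,T]\cap C^1(0,T]$ with $|u'|\le Ch^{\mu-1}$, and take $y=h^{\lambda-1}(u-u(0))$. Since
\[
y(h)-y(s)=s^{\lambda-1}(u(h)-u(s))+(h^{\lambda-1}-s^{\lambda-1})(u(h)-u(0)),
\]
it follows that $\frac{d}{dh}I^{1-\mu}y=h^{\lambda-1}\varphi$, where
\[
\varphi(h)=h^{-\mu}\int\big(u(h)-u(\theta h)\big)\,m(d\theta).
\]
The function $\varphi$ is bounded and continuous, and $I^{1-\mu}y(0+)=0$. Hence $y=I^\mu[s^{\lambda-1}\varphi]$, that is, $\cD u=\varphi$.

If $f$ is a polynomial, this formula applies to $w$ and to the components of $z$, and \eqref{eq:chain} follows by subtraction. In general, take uniformly bounded polynomials $f_k$ converging to $f$ pointwise on $(0,T]$, and let $z_k=z(0)+\cJ f_k$. By the bound on $R$, the corresponding right sides $\varphi_k$ of \eqref{eq:chain} converge pointwise and boundedly to the right side for $f$. Let $k\to\infty$ in $W(h,z_k(h))=w(0)+\cJ\varphi_k(h)$.
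\end{proof}

For a convex function the last term of \eqref{eq:chain} has a favourable sign and is usually discarded. Both converse theorems depend on keeping the part of it that comes from the oldest memory.

\begin{lemma}\label{lem:convex}
Let $\Phi\in C^2(\R)$ be convex with $\Phi\ge\Phi(0)=0$. Let $\cD u$ exist and $0\le u\le u(0)$. Then $\cD[\Phi(u)]\le\Phi'(u)\,\cD u$. If moreover $u\ge r\ge0$ on $[0,h_0]$, where $h_0\ge0$, then for $h>h_0$
\[
\cD[\Phi(u)](h)\le\Phi'(u(h))\,\cD u(h)-h^{-\mu}\,m\big([0,h_0/h]\big)\Big(\Phi(r)-u(0)\Phi'(u(h))\Big).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:chain} with $W=\Phi$. Convexity gives $R\ge0$ and $\Phi(v)\le v\Phi'(v)$. Hence, for $s\le h_0$,
\[
R(s,h)\ge\Phi(u(s))-u(s)\Phi'(u(h))\ge\Phi(r)-u(0)\Phi'(u(h)).\qedhere
\]
\end{proof}

\section{Mittag-Leffler Stability of the Hilfer System under Resets}
\begin{theorem}\label{thm:ML}
Let Condition \ref{c1} hold. Assume that $\nu=1$, or that $0\le\nu<1$ and $g$ is positively homogeneous. Then the following are equivalent.
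\begin{enumerate}[\rm(1)]
\item The zero solution is generalized Mittag-Leffler stable under resets.
\item There is a Lyapunov function of some degree.
\item There is a smooth Lyapunov function of every sufficiently large degree.
\end{enumerate}
If $g$ and the maps $\psi$ are independent of $t$, the functions in {\rm(3)} can be taken independent of $t$.
\end{theorem}
\begin{proof}
Clearly (3) implies (2).

\step{1} \emph{(2) implies (1).} With $\gamma=\alpha_3/\alpha_2$, (V1) and (V2) give $\cD v\le-\gamma v$. By Lemma \ref{lem:basic}(1), an arc of length $h$ multiplies $V$ by at most $\cE(-\gamma h^\mu)$. An impulse multiplies it by at most $q$. Hence \eqref{eq:ML} holds with $M=(\alpha_2/\alpha_1)^{1/a}$. This is the interval-by-interval argument of \cite{AHO,RSZ}.

From now on assume \eqref{eq:exp}.

\step{2} \emph{A Lipschitz function that decreases at each step.} Put
\[
U_0(\tau,z)=\sup_\pi e^{2\sigma\ell(\pi)}\|\pi(\tau,z)\| .
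\]
Then $\|z\|\le U_0\le M\|z\|$. Schedules of weight greater than $(\log M)/(2\sigma)$ do not affect the supremum, so $U_0$ is $C$-regular by Lemma \ref{lem:reg}(2). A step followed by a schedule is a schedule. Therefore $U_0\circ P\le e^{-2\sigma\ell}U_0$ for every step $P$ of weight $\ell$.

\step{3} \emph{Smoothing.} Let $\eta(s,\xi)$ be a smooth probability density with compact support in $(0,1)\times\{\|\xi\|<1\}$. For $0<\varepsilon<1/2$ put
\[
\Theta(\tau,z)=(\tau+\varepsilon s,\;z+\varepsilon\|z\|\xi),\qquad U=\iint (U_0\circ\Theta)\,\eta(s,\xi)\,ds\,d\xi .
\]
Then $|U-U_0|\le C\varepsilon\|z\|$. It will be shown that, for small $\varepsilon$,
\begin{equation}\label{eq:U}
U\circ P\le e^{-\sigma\ell}U\qquad\text{for every step $P$ of weight $\ell$}.
\end{equation}
For $\ell\ge1$ this follows from $U\circ P\le\frac{1+C\varepsilon}{1-C\varepsilon}e^{-2\sigma\ell}U$.

For $\ell\le1$ write $P(\tau,z)=(\tau+d,z+b(\tau,z))$, where $b$ is $C\ell$-regular by Lemma \ref{lem:reg}(1). The points $\Theta P(\tau,z)$ and $P\Theta(\tau,z)$ have the same time component. Their state components differ by at most
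\[
\varepsilon\|b\|+\|b-b\circ\Theta\|\le C\varepsilon\ell\|z\| .
\]
Hence $U\circ P\le(e^{-2\sigma\ell}+C\varepsilon\ell)U$, with $C$ independent of $\varepsilon$ and $\ell$. Since $e^{-\sigma\ell}-e^{-2\sigma\ell}\ge\sigma e^{-2\sigma}\ell$, this proves \eqref{eq:U}.

Fix such an $\varepsilon$, small enough that also $\frac12\|z\|\le U\le2M\|z\|$. For $z\ne0$,
\[
U(\tau,z)=\varepsilon^{-n-1}\|z\|^{-n}\iint U_0(t,y)\,\eta\Big(\frac{t-\tau}\varepsilon,\frac{y-z}{\varepsilon\|z\|}\Big)\,dt\,dy .
\]
Thus $U$ is $C^\infty$ for $z\ne0$, with $\|\partial_t^j\nabla^kU\|\le C_{jk}\|z\|^{1-k}$. In particular $Q=U^2$ is $C^1$, its gradient is globally Lipschitz in $z$, and $|\partial_tQ|\le C\|z\|^2$.

\step{4} \emph{The limit of short arcs.} By hypothesis $g_h=g$, so
\[
S_h(\tau,z)=z+\kappa h^\mu g(\tau,z)+o(h^\mu).
\]
Also $h=o(h^\mu)$. Letting $h\to0$ in \eqref{eq:U} gives $\kappa\nabla U\cdot g\le-\sigma U$. With $\sigma_1=\sigma/\kappa$ and $\delta=1$, this yields
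\begin{equation}\label{eq:frozen}
\nabla U(t,z)\cdot g_h(t,z)\le-\sigma_1U(t,z)\qquad(z\ne0,\ 0<h\le\delta).
\end{equation}
This is the only place where the identity $g_h=g$ is used.

\step{5} \emph{The inequality for small $h$.} Let $z$ solve \eqref{eq:z} with $z_0\neq0$, and put
\[
u(h)=Q(\tau+h,z(h))/Q(\tau,z_0).
\]
All constants below are independent of $\tau$, $z_0$, $h$ and the exponent $p$. By \eqref{eq:U},
\begin{equation}\label{eq:udecay}
u(0)=1,\qquad 0\le u(h)\le(1+h^\mu)^{-2\sigma}.
\end{equation}
Since $\|z(h)\|\le M\|z_0\|$, one has $\|\cD z\|\le LM\|z_0\|$, and hence $|u(h)-1|\le C(h^\mu+h)$. Lemma \ref{lem:chain} gives
\[
\Big|\cD u(h)-\frac{(\nabla Q\cdot g_h)(\tau+h,z(h))}{Q(\tau,z_0)}\Big|\le C(h^\mu+h^{1-\mu}).
\]
In particular,
\begin{equation}\label{eq:crude}
\cD u(h)\le C(1+h)\qquad\text{for all }h>0 .
\end{equation}
By \eqref{eq:frozen}, also $\cD u\le-2\sigma_1u+C(h^\mu+h^{1-\mu})$ for $h\le\delta$. Since $u$ is close to $1$ for small $h$, there is $h_1>0$ with $\cD u\le-\sigma_1u$ on $(0,h_1]$. For $p\ge\max(2,1/\sigma_1)$, Lemma \ref{lem:convex} with $\Phi(u)=|u|^p$ gives
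\begin{equation}\label{eq:goal}
\cD[u^p](h)\le-u(h)^p
\end{equation}
for $0<h\le h_1$.

\step{6} \emph{The inequality for $h\ge h_1$.} Put $r=(1+h_1^\mu)^{-\sigma}<1$. Choose $h_0\in(0,h_1/2]$, independent of the solution, such that $u\ge r$ on $[0,h_0]$. For $h\ge h_1$, \eqref{eq:udecay} and the definition of $m$ give
\[
u(h)\le r(1+h^\mu)^{-\sigma},\qquad c\,h^{-\lambda}\le m\big([0,h_0/h]\big)\le C .
\]
By the second part of Lemma \ref{lem:convex} and \eqref{eq:crude},
\begin{align*}
\cD[u^p](h)+u(h)^p&\le Cp(1+h)\,u(h)^{p-1}-c\,h^{-\lambda-\mu}r^p\\
&\le r^{p-1}h^{-\lambda-\mu}\Big[Cp(1+h)^3(1+h^\mu)^{-\sigma(p-1)}-cr\Big].
\end{align*}
Now $1+h\le(1+h^\mu)^{1/\mu}$. Once $\sigma(p-1)>3/\mu$, the first term in the bracket is therefore at most
\[
Cp\,(1+h_1^\mu)^{3/\mu-\sigma(p-1)} .
\]
This is independent of $h$ and tends to $0$ as $p\to\infty$. So for all large $p$, \eqref{eq:goal} holds for all $h>0$ and all solutions with $z_0\ne0$. The case $z_0=0$ is trivial.

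Thus $V=U^{2p}$ satisfies (V1) and (V2) with $a=2p$. By \eqref{eq:U} it satisfies (V3) with $q=e^{-2p\sigma}$, and it is smooth by Step 3. If the data are independent of $t$, so are $U_0$, $U$ and $V$.
\end{proof}

When $\nu<1$ and $g$ is not homogeneous, the field $g_h$ varies with the age $h$, and a short arc records only an average of these fields. The criterion is completed by testing them one at a time. A \emph{$\delta$-test step} is a map
\[
(\tau,z)\mapsto\big(\tau,\;z+s\,g_h(\tau,z)\big),\qquad 0<s\le\delta,\quad 0<h\le\delta,
\]
and its weight is $s$.

\begin{theorem}\label{thm:general}
Let Condition \ref{c1} hold and let $0\le\nu\le1$. A smooth Lyapunov function exists if and only if, for some $\delta,M,\sigma>0$, the estimate \eqref{eq:exp} holds for all schedules made of arcs, impulses and $\delta$-test steps.
\end{theorem}
\begin{proof}
Assume the estimate. Since $sg_h$ is $Ls$-regular, Lemma \ref{lem:reg} holds for the enlarged set of steps, and so do Steps 2 and 3 above. Letting $s\to0$ in \eqref{eq:U} for a test step gives \eqref{eq:frozen} with $\sigma_1=\sigma$. Steps 5 and 6 then apply without change.

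Conversely, let $V$ be a smooth Lyapunov function. For $h\le1$, a solution of \eqref{eq:z} satisfies $\|z(h)-z_0\|\le Ch^\mu\|z_0\|$. Lemma \ref{lem:chain}, the bounds on the derivatives of $V$ and the regularity of $g_h$ give
\[
\big|\cD v(h)-(\nabla V\cdot g_h)(\tau,z_0)\big|\le C(h^\mu+h^{1-\mu})\|z_0\|^a .
\]
By (V2), $(\nabla V\cdot g_h)(\tau,z_0)\le-\frac12\alpha_3\|z_0\|^a$ for all $(\tau,z_0)$ and all $h\le\delta$, if $\delta$ is small. After decreasing $\delta$, Taylor's formula shows that a test step of weight $s$ multiplies $V$ by at most $e^{-cs}$. Together with Step 1 and \eqref{eq:power}, this gives \eqref{eq:exp}.
\end{proof}

\section{Asymptotic Stability of the Caputo System under Resets}
In this section no global Lipschitz condition and no rate of decay are assumed.

\begin{condition}\label{c2}
The type is $\nu=1$, the set $\Omega\subset\R^n$ is open, and $g:\Omega\to\R^n$ is locally Lipschitz and independent of $t$. The maps $\psi:\Omega\to\Omega$ are independent of $t$ and have a common Lipschitz constant on each compact subset of $\Omega$.
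\end{condition}

Let $\cA\subset\Omega$ be nonempty and compact. A continuous function $\Omega\to\R_+$ is called \emph{proper} if it vanishes exactly on $\cA$ and has compact sublevel sets. Fix a locally Lipschitz proper function $\omega$. The basic case is $\Omega=\R^n$, $\cA=\{0\}$ and $\omega(x)=\|x\|$.

As usual, $\mathcal K$ is the class of continuous strictly increasing functions on $\R_+$ vanishing at $0$, and $\mathcal K_\infty$ consists of its unbounded members. Every proper function lies between two $\mathcal K_\infty$ functions of $\omega$. The initial time is omitted from $S_hx$ and $\pi x$.

\begin{definition}\label{def:UAS}
The set $\cA$ is \emph{uniformly asymptotically stable under resets} on $\Omega$ if all solutions starting in $\Omega$ exist in $\Omega$ for all time and:
\begin{enumerate}
\item[(a)] there is $\alpha\in\mathcal K_\infty$ with $\omega(\pi x)\le\alpha(\omega(x))$ for all $x$ and $\pi$;
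\item[(b)] for all $B,\varepsilon>0$ there is $T$ such that $\omega(\pi x)\le\varepsilon$ whenever $\omega(x)\le B$ and $\ell(\pi)\ge T$.
\end{enumerate}
\end{definition}

The power $u^p$ of the previous section is replaced by the function in the next lemma. Fix a convex $\chi\in C^\infty(\R)$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.

\begin{lemma}\label{lem:steep}
Let $\sigma,\eta$ be positive continuous functions on $(0,\infty)$. Let $K$ be locally bounded on $(0,\infty)^2$ with $K(v,r)\ge2r$. Then there is a convex $\Phi\in C^\infty(\R)$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that
\[
\Phi(r)\le\sigma(r)\Phi'(r)\quad(r>0),\qquad K(v,r)\Phi'(v)\le\Phi(r)\quad(0<v\le r-\eta(r)).
\]
\end{lemma}
\begin{proof}
By subdividing the dyadic intervals, cover $(0,\infty)$ with consecutive intervals $J_k=[r_k,r_{k+1}]$, $k\in\mathbb Z$, such that $r_{k+1}-r_{k-2}\le\min(\eta,\sigma/2)$ on $J_k$. Put
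\[
A_{ik}=\frac{2\chi'(r_{i+1})}{\chi(r_k-r_{k-1})}\sup_{J_i\times J_k}K,\qquad
N_j=\max\Big(2,\max_{|i|,|k|\le|j|+2}A_{ik}\Big).
\]
Define $b_0=1$ and $b_{j+1}=N_jb_j$ for $j\in\mathbb Z$, and let $\Phi(r)=\sum_jb_j\chi(r-r_j)$. Since $\sum_{j\le i}b_j\le2b_i$, the function $\Phi$ is $C^\infty$. It is convex and has the required sign.

Let $v\in J_i$ and $r\in J_k$ with $i\le k-2$. Then
\[
\Phi'(v)\le2b_i\chi'(r_{i+1}),\qquad\Phi(r)\ge b_{k-1}\chi(r_k-r_{k-1}),
\]
and $b_{k-1}/b_i\ge\max(N_i,N_{k-2})\ge A_{ik}$. Hence $K(v,r)\Phi'(v)\le\Phi(r)$. This covers all pairs with $0<v\le r-\eta(r)$.

Taking $v=r_{k-2}$ gives $\Phi(v)\le r\Phi'(v)\le\Phi(r)/2$. By convexity,
\[
\tfrac12\Phi(r)\le\Phi(r)-\Phi(v)\le(r-v)\Phi'(r)\le\tfrac12\sigma(r)\Phi'(r).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:KL}
Let Condition \ref{c2} hold. Then the following are equivalent.
\begin{enumerate}[\rm(1)]
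\item The set $\cA$ is uniformly asymptotically stable under resets on $\Omega$.
\item There are $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ and a continuous $V:\R_+\times\Omega\to\R_+$ satisfying {\rm(V3)} such that
\[
\alpha_1(\omega(x))\le V(t,x)\le\alpha_2(\omega(x)),\qquad {}^C_\tau D^\mu_tV(t,x(t))\le-\alpha_3(\omega(x(t))).
\]
The last inequality holds for every $\tau\ge0$ and every solution with lower bound $\tau$, as long as it exists.
\item There is a proper $V\in C^\infty(\Omega)$ with $V\circ\psi\le\frac12V$ for all impulses and
\[
{}^C_\tau D^\mu_tV(x(t))\le-V(x(t))
\]
for every $\tau\ge0$ and every solution with lower bound $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (3) implies (2).

\step{1} \emph{(2) implies (1).} Along a solution, $V$ does not exceed its initial value. So the solution stays in a compact subset of $\Omega$ and continues for all time. No step increases $V$, which gives (a).

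Let $V\le B$ initially and let $\varepsilon>0$. With $\gamma=\alpha_3(\alpha_2^{-1}(\varepsilon))/B$, one has $\alpha_3(\alpha_2^{-1}(v))\ge\gamma(v-\varepsilon)$ for $0\le v\le B$. Apply Lemma \ref{lem:basic}(1) to $V-\varepsilon$. It shows that an arc of length $h$ multiplies $(V-\varepsilon)_+$ by at most $E_\mu(-\gamma h^\mu)$. An impulse multiplies it by at most $q$. By \eqref{eq:power}, $V\le\varepsilon+Be^{-c\ell(\pi)}$ at the end of any schedule $\pi$. This gives (b).

From now on assume (1), and let $\Omega'=\Omega\setminus\cA$.

\step{2} \emph{A Lipschitz function that decreases at each step.} For $j\ge1$ put
\[
W_j(x)=\sup_\pi e^{\ell(\pi)}\big(\omega(\pi x)-1/j\big)_+ .
\]
On $\{\omega\le B\}$ only schedules of bounded weight contribute, by (b). By (a), all their states lie in a fixed compact set, on which $g$, $\omega$ and the maps $\psi$ have a common Lipschitz constant $L$. An arc then multiplies distances by at most $E_\mu(Lh^\mu)$, and an impulse by at most $L$. Hence $W_j$ is bounded and Lipschitz on $\{\omega\le B\}$.

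Choose $c_j>0$ so that both the supremum and the Lipschitz constant of $c_jW_j$ on $\{\omega\le j\}$ are at most $2^{-j}$. Then $U_0=\sum_jc_jW_j$ is locally Lipschitz. It is proper, because $W_j\ge(\omega-1/j)_+$ and $W_j=0$ on $\cA$. It satisfies $U_0(\pi x)\le e^{-\ell(\pi)}U_0(x)$.

\step{3} \emph{Smoothing.} Let $\Lambda_0=\log U_0$ on $\Omega'$. As $h\to0$,
\begin{equation}\label{eq:short}
h^{-\mu}(S_hx-x)\to\kappa g(x)\qquad\text{locally uniformly in }x .
\end{equation}
Hence $\kappa\nabla\Lambda_0\cdot g\le-1$ almost everywhere. Choose a continuous $\rho>0$ on $\Omega'$ with $\rho\|\nabla\Lambda_0\|\le1/2$ almost everywhere, and put
\[
H(x,\xi)=\kappa\,\xi\cdot g(x)+\rho(x)\|\xi\| .
\]
This function is continuous, it is sublinear in $\xi$, and $H(x,\nabla\Lambda_0)\le-1/2$ almost everywhere.

The sets $\{r_1\le U_0\le r_2\}$ with $r_1>0$ are compact subsets of $\Omega'$. So by \eqref{eq:short} there is a continuous $\beta:(0,\infty)\to(0,1]$ with the following property. If an arc from $x\in\Omega'$ has weight at most $\beta(U_0(x))$, then the segment from $x$ to $S_hx$ lies in $\Omega'$, and at each of its points $y$,
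\begin{equation}\label{eq:cone}
\|h^{-\mu}(S_hx-x)-\kappa g(y)\|\le\rho(y).
\end{equation}
Put $\beta_*(r)=\frac14\min_{[r,er]}\beta$.

Let $(\phi_j)_{j\ge1}$ be a smooth locally finite partition of unity on $\Omega'$ with compact supports. Let $\Lambda_j$ be a mollification of $\Lambda_0$ so fine that, on the support of $\phi_j$,
\[
|\Lambda_j-\Lambda_0|\le\beta_*(U_0),\qquad
|\Lambda_j-\Lambda_0|\,(\kappa\|g\|+\rho)\|\nabla\phi_j\|\le2^{-j-3},
\]
and $H(x,\nabla\Lambda_j)\le-1/4$. The last requirement can be met by Jensen's inequality and the continuity of $H$. For $\Lambda=\sum_j\phi_j\Lambda_j$ one has
\[
\nabla\Lambda=\sum_j\phi_j\nabla\Lambda_j+\sum_j(\Lambda_j-\Lambda_0)\nabla\phi_j .
\]
Therefore $|\Lambda-\Lambda_0|\le\beta_*(U_0)$ and $H(x,\nabla\Lambda)\le-1/8$. Put $\Lambda=-\infty$ on $\cA$.

Every step from a point $x\in\Omega'$ strictly decreases $\Lambda$. For an arc of weight at most $\beta(U_0(x))$, the derivative of $\Lambda$ along the segment is at most $h^\mu H(y,\nabla\Lambda(y))<0$, by \eqref{eq:cone}. Every other arc and every impulse leads to a point $x'$ with
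\begin{equation}\label{eq:gap}
\Lambda(x')\le\Lambda(x)-\tfrac12\beta(U_0(x)).
\end{equation}
Indeed, this is trivial if $x'\in\cA$. Otherwise $\Lambda_0(x)-\Lambda_0(x')\ge\beta(U_0(x))$. If this difference is at most $1$, then $|\Lambda-\Lambda_0|\le\frac14\beta(U_0(x))$ at both points. If it exceeds $1$, use $|\Lambda-\Lambda_0|\le\frac14$.

Each function $\chi(\Lambda+j)$ vanishes near $\cA$ and so belongs to $C^\infty(\Omega)$. Choose $c_j'>0$ so small that $G(s)=\sum_{j\ge1}c_j'\chi(s+j)$ converges in $C^\infty(\R)$ and $Q=\sum_{j\ge1}c'_j\chi(\Lambda+j)$ converges in $C^\infty(\Omega)$. Then $G'>0$, and $Q=G(\Lambda)$ is proper. Moreover,
\begin{equation}\label{eq:Q}
\nabla Q(x)\cdot g(x)<0,\qquad Q(S_hx)<Q(x)\qquad(x\in\Omega',\ h>0).
\end{equation}

\step{4} \emph{Estimates along solutions.} Let $x_0\in\Omega'$, $r=Q(x_0)$ and $u(h)=Q(S_hx_0)$. The solution stays in the compact set $\{Q\le r\}$, near which $Q$ agrees with a smooth function of compact support in $\R^n$. Lemmas \ref{lem:basic}(3) and \ref{lem:chain} give
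\[
\|S_hx_0-x_0\|\le Ch^\mu,\qquad|\cD u(h)-(\nabla Q\cdot g)(S_hx_0)|\le Ch^\mu ,
\]
where $C$ is bounded when $r$ is bounded. By \eqref{eq:Q} and compactness, there is a positive continuous function $\sigma$ on $(0,\infty)$ with $\nabla Q\cdot g\le-2\sigma(Q)$ on $\Omega'$. Hence there is a positive continuous function $h_1$ such that
\begin{equation}\label{eq:young}
u(h)>0,\qquad\cD u(h)\le-\sigma(u(h))\qquad\text{for }0<h\le h_1(r).
\end{equation}

Next, there is a positive continuous function $\eta$ such that
\begin{equation}\label{eq:old}
u(h)\le r-\eta(r)\ \text{ for }h\ge h_1(r),\qquad Q(\psi(x_0))\le r-\eta(r)\ \text{ for all impulses}.
\end{equation}
It suffices to find a constant $\eta$ for $r$ in a compact interval $[r_1,r_2]\subset(0,\infty)$. For impulses this follows from \eqref{eq:gap}. For arcs, (b) gives $u(h)\le r_1/2$ for all large $h$, uniformly in $x_0$. The remaining pairs $(x_0,h)$ form a compact set, on which $Q(x_0)-Q(S_hx_0)$ is continuous and positive.

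Finally, if $r$ and $u(h)$ lie in a compact subset of $(0,\infty)$, then $h$ is bounded by (b), and therefore so is $|\cD u(h)|$. Thus there is a locally bounded function $K(v,r)\ge2r$ on $(0,\infty)^2$ such that, for all $x_0\in\Omega'$,
\begin{equation}\label{eq:K}
r+\Gamma(1-\mu)h^\mu\big(|\cD u(h)|+r\big)\le K(u(h),r)\qquad\text{whenever }u(h)>0 .
\end{equation}

\step{5} \emph{The Lyapunov function.} Take $\Phi$ from Lemma \ref{lem:steep} and put $V=\Phi(Q)$. This function is smooth and proper. For $h\le h_1(r)$, Lemma \ref{lem:convex} and \eqref{eq:young} give
\[
\cD[\Phi(u)]\le-\sigma(u)\Phi'(u)\le-\Phi(u).
\]
For $h\ge h_1(r)$, use Lemma \ref{lem:convex} with $h_0=0$ and $m(\{0\})=1/\Gamma(1-\mu)$. Since $\Phi(u)\le r\Phi'(u)$,
\[
\cD[\Phi(u)]+\Phi(u)\le\Phi'(u)\big(|\cD u|+r\big)-\frac{\Phi(r)-r\Phi'(u)}{\Gamma(1-\mu)h^\mu}.
\]
If $u(h)=0$, the right side is negative because $\Phi'(0)=0$. If $u(h)>0$, then by \eqref{eq:K} it is at most
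\[
\frac{K(u,r)\Phi'(u)-\Phi(r)}{\Gamma(1-\mu)h^\mu},
\]
which is nonpositive by \eqref{eq:old} and Lemma \ref{lem:steep}.

For an impulse, $v=Q(\psi(x_0))$ satisfies $\Phi(v)\le r\Phi'(v)\le\Phi(r)/2$ for the same reasons. If $x_0\in\cA$, all steps stay in $\cA$ by (a), and both inequalities are trivial. This proves (3).
\end{proof}

\section{Consequences and Examples}\label{sec:ex}
In this section $\Psi$ is empty and $g$ is independent of $t$. Lyapunov functions are those of Definition \ref{def:V}.

Suppose that such a function exists in the setting of Theorem \ref{thm:ML}. Then \eqref{eq:frozen} holds with $U$ independent of $t$, so the ordinary differential equation $\dot x=g(x)$ is globally exponentially stable. This agrees with the result of Khalid \cite{Khalid} that rapid resets, suitably normalized, converge to the equation without memory.

\begin{corollary}\label{cor:lin}
Let $0<\mu<1$ and $0\le\nu\le1$. The system with $g(x)=Ax$ has a Lyapunov function if and only if all eigenvalues of $A$ have negative real part.
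\end{corollary}
\begin{proof}
Necessity has just been shown. Conversely, let $P$ be positive definite with $A^TP+PA=-\mathrm{Id}$. For $V=z^TPz$ one has $R\ge0$ in Lemma \ref{lem:chain}, so $\cD v\le-\|z\|^2$.
\end{proof}

By Matignon's theorem \cite{Matignon}, the Caputo system is asymptotically stable as soon as all eigenvalues satisfy $|\arg\zeta|>\mu\pi/2$. Thus none of the additional stability that memory gives to a linear system can be established by a function as in Definition \ref{def:V}.

For nonlinear systems, the necessary condition is sufficient at orders close to one. The passage from integer to fractional order, without resets, is also discussed in \cite{GD}.

\begin{proposition}\label{prop:near}
Let $\nu=1$, and let $g$ be globally Lipschitz with $g(0)=0$. If $\dot x=g(x)$ is globally exponentially stable, there is $\mu_0<1$ such that a smooth Lyapunov function $V(x)$ exists for each $\mu\in(\mu_0,1)$. Otherwise no Lyapunov function exists for any $\mu$.
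\end{proposition}
\begin{proof}
Only the first assertion remains to be proved. Apply Steps 2 and 3 of Theorem \ref{thm:ML} to the time-$s$ maps of the flow, with weight $s$. This gives $\sigma>0$ and a function $Q(x)$, comparable to $\|x\|^2$, with Lipschitz gradient and $\nabla Q\cdot g\le-2\sigma Q$. Below, $\mu\ge1/2$ and the constants are independent of $\mu$.

Let $x$ solve the Caputo equation with $x(0)=x_0\ne0$, and extend it by $x_0$ to negative times. Put $u=Q(x)/Q(x_0)$ and $\varrho(t)=(1+\sigma t^\mu)^{-1}$. Since $1/\Gamma(1-\mu)\le C(1-\mu)$, \eqref{eq:chain} gives
\[
\cD u(t)\le-2\sigma u(t)+C(1-\mu)Y(t),\qquad Y(t)=\int_{-\infty}^t\frac{\|x(t)-x(s)\|^2}{\|x_0\|^2(t-s)^{1+\mu}}\,ds .
\]
Suppose $u\le2\varrho$ on $[0,T]$, and let $t\le T$. For $0\le t-s\le1$,
\[
\|x(t)-x(s)\|\le C\|x_0\|\varrho(t)^{1/2}(t-s)^\mu .
\]
For $t\le4$ this is Lemma \ref{lem:basic}(3). For $t>4$, apply that lemma to the part of $g(x(\cdot))$ on $[t/2,t]$. The part on $[0,t/2]$ contributes at most
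\[
C\|x_0\|(t-s)t^{\mu-2}\int_0^t\varrho^{1/2}\le C\|x_0\|(t-s)\varrho(t)^{1/2}.
\]
For $t-s\ge1$, the quotient $\|x(t)-x(s)\|^2/\|x_0\|^2$ is at most $C$, and it is at most $C\varrho(t)$ if $s\ge t/2$. Altogether $Y(t)\le C\varrho(t)$.

The kernel $k(t)=t^{\mu-1}E_{\mu,\mu}(-2\sigma t^\mu)$ satisfies $0\le k\le t^{\mu-1}/\Gamma(\mu)$ and $2\sigma\int_t^\infty k=E_\mu(-2\sigma t^\mu)$. Also $E_\mu(-s)\le(1+s/\Gamma(1+\mu))^{-1}\le(1+s)^{-1}$ by \cite[Theorem 4]{Simon}. Splitting the convolution at $t/2$ gives $k*\varrho\le C\min(t^\mu,\varrho)\le Ct^\mu\varrho^2$. By Lemma \ref{lem:basic}(1),
\[
u(t)\le\frac1{1+2\sigma t^\mu}+C(1-\mu)t^\mu\varrho(t)^2\le\varrho(t)-\Big(\frac\sigma2-C(1-\mu)\Big)t^\mu\varrho(t)^2 .
\]
For $\mu$ close to $1$ this gives $u\le\varrho$ on $[0,T]$, and then on $\R_+$ by continuity. Hence an arc of length $h$ multiplies $Q$ by at most $(1+\sigma h^\mu)^{-1}\le(1+h^\mu)^{-\min(1,\sigma)}$. So \eqref{eq:exp} holds with suitable constants, and Theorem \ref{thm:ML} applies.
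\end{proof}

\begin{example}[Convex functions do not suffice]
Let $x_*\in\R^2\setminus\{0\}$. Let $\varphi$ be a smooth diffeomorphism that is the identity outside a small disc about $x_*$, not containing $0$, and is the rotation by $\pi$ about $x_*$ near that point. Define $g$ by $g(\varphi(y))=-\varphi'(y)y$. Then $g$ is globally Lipschitz, $\dot x=g(x)$ is globally exponentially stable, and $g(x_*)=x_*$.

By Proposition \ref{prop:near}, the Caputo system has a smooth Lyapunov function $V(x)$ for $\mu$ close to $1$. For any differentiable Lyapunov function $V(x)$, the inequality $V(S_hx_*)\le E_\mu(-\gamma h^\mu)V(x_*)$ gives $\nabla V(x_*)\cdot x_*<0$. So $V((1-s)x_*)>V(x_*)>V(0)$ for small $s>0$, and $\{V\le V(x_*)\}$ is not convex. The functions constructed here therefore reach systems to which the convex criteria of \cite{ADG,TT} do not apply globally.
\end{example}

\begin{example}[Resets alone can destabilize]\label{ex:unstable}
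Let $\nu=1$ and let $\mu\in(0,1)$ be arbitrary. The following system is globally stable without memory and with full memory, but grows exponentially under periodic pure resets.

Put $\varrho(t)=(1+t^\mu)^{-1}$ and $k(t)=t^{\mu-1}E_{\mu,\mu}(it^\mu)$. By \eqref{eq:asym}, $|E_\mu(it^\mu)|\le C_0\varrho$ and $|k|\le Ct^{\mu-1}\varrho^2$, so $|k|*\varrho\le C_1\varrho$. Let $\varepsilon=1/(4C_1)$ and $M=2C_0$. Lemma \ref{lem:basic}(1), used to estimate $\sup_{[0,T]}|y|/\varrho$, shows that
\begin{equation}\label{eq:gain}
\cD y=(i+b(t))y,\quad|b|\le2\varepsilon\quad\Longrightarrow\quad|y(t)|\le M|y(0)|\varrho(t).
\end{equation}
Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $[1,M]$ and to $0$ outside $[\frac12,2M]$. For $x=(y,w)\in\mathbb C\times\R=\R^3$ define
\[
g(y,w)=\big((i-\varepsilon+3\varepsilon\vartheta)y,\ (-2\varepsilon+3\varepsilon\vartheta)w\big),\qquad\vartheta=\vartheta(|y|/|w|),
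\]
with $\vartheta=0$ if $w=0$. The field is positively homogeneous and smooth off the origin, so it is globally Lipschitz.

\emph{Without memory.} Along $\dot x=g(x)$, either $yw\equiv0$ and $\vartheta\equiv0$, or $|y|/|w|$ is a positive multiple of $e^{\varepsilon t}$. Hence $\varepsilon\int_0^\infty\vartheta\,dt\le\log(4M)$ and $\|x(t)\|\le(4M)^3e^{-\varepsilon t}\|x(0)\|$.

\emph{With full memory.} The component $y$ obeys \eqref{eq:gain}. Since $|\vartheta w|\le2|y|$, Lemma \ref{lem:basic}(1) with $\zeta=-2\varepsilon$ and \eqref{eq:asym} give $|w|\le C\|x(0)\|\varrho$. So the Caputo system is globally Mittag-Leffler stable.

\emph{With periodic resets.} Let $|y_0|=w_0>0$, and consider
\[
y(t)=E_\mu\big((i+2\varepsilon)t^\mu\big)y_0,\qquad w(t)=E_\mu(\varepsilon t^\mu)w_0 .
\]
The ratio $|y|/w$ equals $1+\varepsilon\kappa t^\mu+O(t^{2\mu})$ near $0$, and it is at most $M\varrho(t)$ by \eqref{eq:gain}. So it returns to $1$ at a first time $h>0$, independent of $(y_0,w_0)$, and lies in $[1,M]$ until then. Thus $\vartheta=1$ and $(y,w)$ solves the Caputo system on $[0,h]$. If the memory is reset at $h,2h,\dots$, then
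\[
\|x(jh)\|=E_\mu(\varepsilon h^\mu)^j\|x(0)\|\to\infty .
\]

Consequently this system has no Lyapunov function, not even one as in Theorem \ref{thm:KL}(2) with $\omega(x)=\|x\|$. In the converse theorems, stability under resets cannot be replaced by stability at the two orders $1$ and $\mu$.
\end{example}

\section{Concluding remarks}
Under the hypotheses of Theorems \ref{thm:ML} and \ref{thm:KL}, a Lyapunov function that is valid for every lower bound exists exactly when stability survives, uniformly, all impulses and all erasures of the memory. The model with changeable lower bounds therefore describes the scope of this form of the direct method, also for systems that have no impulses. For the system of Example \ref{ex:unstable}, a Lyapunov proof of stability must use a function that depends on the age of the memory or on the history.

Some questions are not settled here. The degree $a$ in Theorem \ref{thm:ML} is large, and its least value is not determined. Apart from pure resets, the borderline case $q=1$ of (V3) is not treated. It is also not decided whether the test steps in Theorem \ref{thm:general} can be omitted.

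\end{document}
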